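# Generalized cost variable sized bin packing with total overflow $(\log n)^{1/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In generalized cost variable sized bin packing, every available bin size has an arbitrary cost. The known approximation schemes pay more than the optimum. Even for identical bins, the additive loss cannot be a constant unless P = NP. We study the opposite trade-off, where we pay no more than the optimum and let the bins overflow.

Our main result is a randomized algorithm, with expected polynomial running time, whose solution costs at most the value of the configuration LP. The overflow, summed over all the $m$ bins that it uses, is $O((\log m)^{1/3}(\log\log m)^4)$ times the largest bin size. The best earlier bound that we know is $O(\log m)$, for identical bins. We obtain the same bound on the additive error for extensible bin packing with items no larger than a bin, and for Lipschitz bin costs when compared with solutions of bounded loads.

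## 1 Introduction

Bin packing asks for a cheap way to store items in containers. In many applications the size of a container is not an absolute limit. A shift can be extended by overtime, and a storage quota can be exceeded for a fee. The fee is typically proportional to the excess, so the relevant quantity is the total excess over all containers.

We consider GENERALIZED COST VARIABLE SIZED BIN PACKING (GCVS), as defined by Epstein and Levin [8]. There are $n$ items with sizes in $(0,1]$, and $r$ bin types with sizes $1=b_1>\dots>b_r$ and arbitrary non-negative costs. Each type has an unlimited supply. We write OPT for the minimum cost of bins into which all items fit. We write LP for the value of the configuration LP, which covers the items fractionally by feasible bins, so LP $\le$ OPT. The *load* of a bin is the total size of its items. A bin of size $b$ and load $W$ has *overflow* $\max\{0,W-b\}$.

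Epstein and Levin gave an APTAS for GCVS [8] and later an AFPTAS [9]. Eisenbrand et al. [6] proved polylogarithmic additive integrality gaps for a class of covering problems that contains GCVS. For identical bins, Karmarkar and Karp [13] use $\mathrm{LP}+O(\log^2\mathrm{LP})$ bins, and Hoberg and Rothvoss [11] use $\mathrm{LP}+O(\log \mathrm{LP})$ bins. Emptying the additional bins into the others gives a total overflow of $O(\log\mathrm{LP})$. In *extensible bin packing*, the overflow is charged in the objective function, and asymptotic schemes were given by Coffman and Lueker [3] and by Levin [14].

The limits of packing without overflow have recently become much clearer. Every additive constant is NP-hard to achieve [17], even with three items per bin [4]. Moreover, an optimal packing may need $\mathrm{LP}+\Omega(\sqrt{\log n/\log\log n})$ bins [19]. It is therefore natural to ask whether a solution can get closer to the LP when overflow is allowed.

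There is an obstacle. Choosing among the configurations of a fractional solution is a discrepancy problem for permutations [7]. Three permutations can have discrepancy $\Omega(\log n)$ [16]. Overflow corresponds to an average over the prefixes of the permutations rather than a maximum, but the root-mean-square discrepancy of six permutations can still be $\Omega(\sqrt{\log n})$ [10].

We go below these bounds by also creating configurations that the fractional solution does not use. Let
$$\Gamma(m)=(\log(m+4))^{1/3}\,(\log\log(m+4))^4,$$
where logarithms are in base 2. Our algorithms are randomized and run in expected polynomial time.

- For every instance of GCVS we find $m\le n$ bins of total cost at most LP, and an assignment of all items to them with total overflow $O(\Gamma(m))$ (Theorem 11).
- Suppose that each of $m$ bins has its own $\lambda$-Lipschitz cost as a function of its load. We find an assignment that costs at most $O(\lambda\Gamma(m))$ more than the best assignment with loads at most 1. This gives additive error $O(\Gamma(m))$ for extensible bin packing with items of size at most 1 (Corollary 12).

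We do not know whether the exponent $1/3$ is best possible.

**Outline.** In Section 2 we reduce the problem to rounding a measure on triples of numbers that sum to zero. Section 3 gives an overview of the rounding algorithm, and Section 4 provides its two basic procedures. The algorithm is defined in Section 5 and analyzed in Section 6. Section 7 contains open questions.

Several ingredients are known. The LP of Section 2 is a layered form of Dyckhoff's one-cut model [5], and a different reduction to triples appears in [4]. Lemma 3 is the argument of Beck and Fiala [1], as used for permutations by Bohus [2]. Lemma 4 starts from the alternating coloring of two permutations [20], and we apply it digit by digit as in [15]. Preparing small structures that repair later errors is the idea of the absorbing method [18].

## 2 Some reductions

Let $H=\{p\in\mathbb R^3:p_1+p_2+p_3=0\}$. We picture the three coordinates on three separate *lines*. For a signed measure $\mu$ on $H\cap[-2,2]^3$, its *profile* on line $k$ is $F_k(t)=\mu\{p:p_k\le t\}$. Let
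$$\|\mu\|=\sum_{k=1}^3\int_{-3}^3|F_k(t)|\,dt .$$
Note that $|\mu(H)|\le\|\mu\|$. We identify a multiset with its counting measure, and write $|\nu|$ for the mass of a non-negative measure $\nu$.

In the *rounding problem* we are given a non-negative measure $\mu$ with finite support in $H\cap[-1,1]^3$. We need to find a multiset $Q$ of points of $H\cap[-2,2]^3$ such that $\|Q-\mu\|=O(\Gamma(|\mu|))$. The points of $Q$ need not belong to the support of $\mu$.

We first show how to use such an algorithm. Consider $m$ bins, where bin $i$ has an arbitrary cost $f_i(T)$ for every load $T$ in the grid $\{0,\frac1n,\dots,1\}$. Round the item sizes down to this grid, and put the items of rounded size zero into bin 1. The rounding changes the loads by at most 1 in total.

Let $u_l=(2/3)^l$ for $l\ge0$. An item has *level* $l$ if its rounded size is in $(u_{l+1},u_l]$. Let $n_l(t)$ be the number of items of level $l$ and rounded size $t$. A *pair of level* $l$ consists of two grid numbers $a,b$, called its operands, with $0<a+b\le u_l$. We minimize $\sum_{i,T}f_i(T)z_{i,T}$ over non-negative variables $z_{i,T}$ and $x_l(a,b)$, subject to $\sum_Tz_{i,T}=1$ for every $i$ and, for all $t>0$ and $l\ge0$,
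$$\sum_i z_{i,t}=\sum_{a+b=t}x_0(a,b),\qquad \sum_bx_l(t,b)+\sum_ax_l(a,t)=n_l(t)+\sum_{a+b=t}x_{l+1}(a,b). \tag{1}$$
This linear program has polynomial size.

**Lemma 1** *Every non-empty set of items with positive rounded sizes, of total at most $u_l$, can be split into two parts, each of which is empty, an item of level $l$, or a set of total at most $u_{l+1}$. Consequently, an assignment with rounded loads $T_i\le1$ gives a solution of (1) of cost $\sum_if_i(T_i)$.*

**Proof.** If the set has an item of level $l$, then the other items have total less than $u_l/3$. Otherwise, take items in non-increasing order of size until their total reaches $u_l/3$ or no item remains. Both parts then have total at most $2u_l/3$. Applying this recursively represents each bin by a tree of pairs, and we let $x$ count these pairs. ■

**Lemma 2** *Given a solution of (1) and an algorithm for the rounding problem, we can find grid numbers $T_i$ such that $\sum_if_i(T_i)$ is at most the cost of the solution. We can also find an assignment whose loads $W_i$ satisfy $\sum_i|W_i-T_i|=O(\Gamma(m'))$, where $m'$ is the number of positive values $T_i$.*

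**Proof.** Keep the constraints $\sum_Tz_{i,T}=1$, and require each sum $\sum_i\sum_{T>t}z_{i,T}$ to lie between the floor and the ceiling of its current value. These constraints form two laminar families, so they define an integral polytope. A cheapest vertex gives the numbers $T_i$.

By (1), the total mass of $x_l$ is at most $2^l(m'+1)$. Map each pair of level $l$ to $(a,b,-a-b)/u_l$, solve the rounding problem, and scale back. This gives a multiset $Q_l$ of pairs of real numbers. The *nominal size* of such a pair is its sum, and the nominal size of an item is its rounded size.

For each $l$, we match the operands of $Q_l$ with the items of level $l$ and the pairs of $Q_{l+1}$. We pad the shorter list with zeros and match in sorted order. The sum of the distances in this matching is the integral of the absolute difference between the two counting functions. By (1), the corresponding fractional lists agree away from zero. Hence the sum of distances is $O(u_l\Gamma(2^{l+1}(m'+1)))$. In the same way we match $Q_0$ with the numbers $T_i$. All the distances together sum to some $\Delta=O(\Gamma(m'))$.

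The matchings arrange the items in trees. A tree whose root is matched with $T_i$ goes to bin $i$, and a tree whose root is matched with a padding zero goes to bin 1. By the triangle inequality, the rounded size of the items in a tree differs from the number matched with its root by at most the sum of the distances in that tree, including the distance at the root. Hence $\sum_i|W_i-T_i|\le\Delta+1$. ■

It remains to solve the rounding problem. Let $M=\lceil|\mu|\rceil$. Round the first two coordinates of every point towards zero to multiples of $1/M$, and adjust the third. This costs $O(1)$ and leaves at most $2^L$ points, where $L=\lceil2\log(2M+1)\rceil$. We assume that $L$ exceeds a large constant, since otherwise $Q=\emptyset$ is a solution. We use the parameters
$$h=\lceil10\log L\rceil,\qquad s=\lceil L^{1/3}\rceil,\qquad \eta=s/L,\qquad K=2^{5s},\qquad\sigma_j=2^{-j}.$$
A *cell of depth* $j$ is a half-open dyadic interval of length $\sigma_j$ in $[-2,2)$, on one of the lines. Thus a point has three cells of each depth. The *density* of a measure in a cell is its mass in that cell divided by the length of the cell. We call an error *negligible* if its expected $L_1$ norm, summed over the entire algorithm, is $O(1)$.

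## 3 Outline of the algorithm

Standard iterated rounding has about $L$ stages. Stage $j$ leaves $O(2^j)$ fractional variables, and adds to the profiles a bounded error that oscillates at scale $\sigma_j$. We will cancel most of these errors.

The tool is a *switch*. It is made from three copies of a point, and it has two states that differ only on one line, near one position. If there are enough switches of every scale, then their states can be chosen so that the error of each scale is passed on to finer scales.

Installing switches also changes the profiles. If the points that supply them have density at most $2^{O(s)}$, this change has norm about $s$. Points that lie in denser cells are not used for switches. However, such cells have a tiny total length, so only two coordinates of these points matter. For them we can skip $s$ stages at nearly the price of one. The errors of the $L/s$ skips add up to about $\sqrt{L/s}$. Our choice of $s$ balances the two terms.

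The first pass, from fine scales to coarse ones, rounds the measure and collects a weighted *reserve* of points. We then install switches at reserve points. The second pass, from coarse scales to fine ones, sets their states.

## 4 Two rounding procedures

Consider variables that range over intervals of length at most 2. A variable is *free* if it is not at an endpoint of its interval. Each variable carries at most 20 *atoms*. An atom has a position on some line and a coefficient of absolute value at most 3. The profile of a line at $t$ is the sum of coefficient times value over its atoms at positions at most $t$.

**Lemma 3** *Given $N$ free variables and $q$ linear functions, we can change the free variables so that the $q$ functions are preserved, every profile changes by $O(1)$ at every position, and at most $q+N/4$ variables remain free.*

**Proof.** Sort the atoms of the free variables on each line. Cut each list into consecutive groups of 80 atoms and a shorter remainder. There are at most $N/4$ groups. Move to a vertex of the polytope that preserves the $q$ functions and the weighted sum of every group. A half-line consists of complete groups and fewer than 80 additional atoms. ■

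We call this operation a *step*. After $k$ steps, at most $2q+4^{-k}N$ variables are free. The next lemma is the one that allows us to skip stages.

**Lemma 4** *Let $4s\le j\le L$, and let $V$ be a set of at most $100\cdot2^{j+s}$ points. Assume that their third coordinates lie in a set $U$ that consists of at most $2^{j-3s}$ disjoint intervals, of total length at most $2^{-4s}L^{-3}$. Then we can find $\chi\in[-1,1]^V$, with at most $2^j/L^2$ entries different from $\pm1$, such that each profile of $\sum_p\chi_p\delta_p$ is the sum of a function bounded by $O(h)$ and a function of $L_1$ norm $O(L^{-2})$.*

**Proof.** Let $R=2^{2s}$ and $d=L^5$. In each interval of $U$, split the points into consecutive groups of $R^2$ points, where the last group may be smaller. There are $q_0=O(2^{j-3s})$ groups. We start from $\chi=0$ and always keep the sum of each group at zero. The third profile then vanishes outside $U$ and is bounded by $R^2$ in $U$, so its norm is at most $L^{-3}$.

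On each of the first two lines, pair consecutive points, leaving at most one singleton. We pretend that both members of a pair are at the position of the left one. This changes each profile by at most 1. Form a bipartite graph whose vertices are the pairs and singletons, and whose edges are the points. Its components are even cycles and at most one path. Give the edges alternating signs. If $\chi$ equals a variable $\xi$ times these signs along a walk, then the inner vertices contribute nothing. We may therefore treat the walk as one variable $\xi\in[-1,1]$, with an atom at each end.

In the rest of the proof, cells have depth $j-h$. Split each component into consecutive stretches. A stretch is complete as soon as it has $R$ edges or visits $d$ different cells, so only the last stretch of a component may be incomplete. We choose a set of cells, called *portals*, that meets every complete stretch and contains the singletons. The greedy hitting set algorithm uses $O(2^{j-h}L/d)$ cells for the stretches that visit $d$ cells. The other complete stretches need at most $|V|/R=O(2^{j-s})$ cells. Thus there are $O(2^{j-h}L^{-4})$ portals, of total length $O(L^{-4})$.

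Cut the components at all vertices that lie in portals. Each resulting piece is contained in at most three stretches, so it has at most $3R$ edges and visits at most $3d$ cells. An uncut cycle is a piece without atoms. Apply $O(L)$ steps to the pieces, preserving the $q_0$ group sums and the total of each portal. The first two profiles are then $O(L)$ in the portals and zero elsewhere, so their norms are $O(L^{-3})$. Only $O(2^{j-h}L^{-4})$ pieces remain free.

Split each free piece as follows. The part from its first vertex up to its last visit to the cell of that vertex is a *loop*, which may be empty. The next edge is a *link*. Continue in the same way after the link. Altogether this gives $O(2^{j-h}L)$ loops and links. The links keep their current values, and each loop becomes a separate variable. A loop has even length, so its two atoms have opposite signs, and they lie in one cell. Hence any change of its value has an effect of norm at most $2\sigma_{j-h}$ on the first two profiles.

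Apply $O(L)$ steps to the loops, preserving the group sums. The first $h$ steps change the first two profiles by $O(h)$. After them, $O(q_0+4^{-h}2^{j-h}L)$ loops are free, so the remaining steps have an effect of norm $O(2^{h-3s}+4^{-h}L)=O(L^{-2})$. At the end, the entries different from $\pm1$ belong to the links and to $O(q_0)$ loops. Their number is $O(2^{j-h}L+q_0R)\le2^j/L^2$. ■

## 5 The main algorithm

**The first pass.** We round $\mu/3$, and later take three copies of each resulting point. Fix the integer parts of the masses, and let $y_p\in[0,1)$ be the remaining mass at $p$. A free variable is either *active* or *waiting*. Initially all free variables are active.

We maintain measures $\nu_j$ on the reserve points. Let $\rho_j(t)$ be the density of $\nu_j$ in the cell of depth $j$ that contains $t$, where the line is understood. A reserve point is *thin at depth* $j$ if $\rho_j<1$ in one of its three cells. Let $\theta_j$ be the $\nu_j$-mass of these points. We set $\nu_j=0$ for $j\ge L$, and for $1\le j\le L$ we define
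$$\nu_{j-1}=\nu_j+\eta\cdot\nu_j|_{\text{thin at depth }j}+\beta_{j-1+h}. \tag{2}$$
Here $\beta_i=0$ unless it is defined below. For $j=L,L-1,\dots,4s$, stage $j$ has four parts.

1. Start with $\alpha_j=0$ and scan the active points $p$. Consider the current densities of $\nu_j+\alpha_j$ in the three cells of $p$ of depth $j$. If one of them is at least $K$, then that cell is *heavy* and $p$ starts waiting. Otherwise, if one of them is less than 1, then we *select* $p$ and add $\sigma_jy_p\delta_p$ to $\alpha_j$.

2. If $|\alpha_j|\ge\eta$, the stage is *productive*. In this case we apply $h$ steps to the selected variables, preserving the mass and the first moment in every cell of depth $j-h$. The selected variables that reach 1 become reserve points, and $\beta_j$ gives each of them mass $\sigma_j$.

3. We apply one step to all active variables, preserving the mass and the first moment in every cell of depth $j$.

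4. In every $s$-th stage, and in the last stage, we *release* the waiting variables.

A release works as follows. Split the waiting points into three classes, according to a line on which they have a heavy cell. Round their values to multiples of $2^{-2L}$, which is a negligible error. For each class and for $t=2L,\dots,1$, apply Lemma 4 to the waiting points whose values are odd multiples of $2^{-t}$. The set $U$ is the union of the cells on that line that were declared heavy since the previous release. Add $\pm2^{-t}\chi$ to the values, and stop treating the points with $|\chi_p|<1$ as waiting. We choose the sign so that the bounded part of this error has a non-positive inner product with the sum of all earlier such parts. At the end, every variable that is still free becomes active.

After the last stage, we make all variables integral by further steps. Let $Q_0$ consist of three copies of the resulting multiset.

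On each line, let $v_j$ be the primitive of three times the change of the profile in parts 2 and 3 of stage $j$. We call it a *stage error of scale* $j$. Since masses and first moments are preserved, $v_j$ vanishes at the endpoints of the cells of depth $j-h$. We have $|v_j'|=O(h)$.

**Installing switches.** Let $\Lambda_j(t)=\max\{0,\sigma_j-|t|\}$. Take a reserve point $p$, a scale $j$, and a number $\tau\in[-2,2]$. Put $p'=p+\tau\sigma_j(1,-1,0)$. A switch for line 1 replaces three copies of $p$ by the point $p-2\tau\sigma_j(1,-1,0)$ and two more points:
$$p'\pm\sigma_j(1,-\tfrac12,-\tfrac12)\ \text{ in state }+1,\qquad p'\pm\sigma_j(0,\tfrac12,-\tfrac12)\ \text{ in state }-1 .$$
All these points are in $H$. The *center* of the switch is $g=p'_1$. Switches for the other lines are obtained by permuting the coordinates cyclically.

Let $\lambda_p$ be the average of the two states minus $3\delta_p$. On each line, $\lambda_p$ has zero mass and zero first moment, and it is supported within distance $4\sigma_j$ of the coordinate of $p$. Installing the switch in state $\varepsilon$ changes the profiles by those of $\lambda_p$, and in addition by $\frac\varepsilon2\Lambda_j'(t-g)$ on its own line only.

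We use an integer $B=\Theta(h^2)$ and a number $A=\Theta(hB)$, whose constants are fixed below. Each reserve point independently draws at most one label $(j,k)$, with $4s\le j\le L$ and $k\in\{1,2,3\}$. The label $(j,k)$ has probability $AL^8\nu_j(p)/\sigma_j$. Lemma 5(b) shows that these probabilities sum to at most 1. A labeled point draws $\tau$ uniformly, and becomes a *candidate* for a switch of scale $j$ on line $k$.

Each candidate has a variable in $[0,1]$ with initial value $L^{-8}$. Its atoms are those of $\lambda_p$, together with one atom at its center on an auxiliary copy of line $k$. For every $j$, we treat the candidates that are thin at depth $j$ and the other candidates as two separate sets. To each set we apply $h$ steps that preserve the sum of its values. Let $Z_p$ be the resulting values. We install the switches with $Z_p=1$.

The *placement error of scale* $j$ on a line is the primitive of the profile of $\sum_p(Z_p-L^{-8})\lambda_p$, where the sum is over the candidates of scale $j$. Its derivative is $O(h)$, with a constant that does not depend on $A$ or $B$.

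**The second pass.** We treat each line separately. Let $S_iv=\sigma_i^{-2}\Lambda_i*v$. Since $\Lambda_{i-1}(t)=\Lambda_i(t-\sigma_i)+2\Lambda_i(t)+\Lambda_i(t+\sigma_i)$, we have $S_iv-S_{i-1}v=\Lambda_i*w_i^v$, where
$$w_i^v(t)=\frac{2v(t)-v(t-\sigma_i)-v(t+\sigma_i)}{4\sigma_i^2},\qquad |w_i^v(t)|\le\frac1{4\sigma_i^2}\int_{t-\sigma_i}^{t+\sigma_i}|v'|. \tag{3}$$
We expand a stage error or a placement error $v$ of scale $j$ as
$$v=\sum_{j-2h<i\le j+2h}\Lambda_i*w_i^v+\big[S_{j-2h}v+(v-S_{j+2h}v)\big]. \tag{4}$$
Setting the switches of scale $j$ will create a *setting error* $e_j$, with $|e_j|\le5\sigma_j$ and $|e_j'|\le10$. We expand it using finer scales only:
$$e_j=\sum_{j<i\le j+2h}\Lambda_i*w_i^{e_j}+\big[e_j-S_{j+2h}e_j\big]. \tag{5}$$
Here $w_{j+1}^{e_j}=e_j/\sigma_{j+1}^2$, and the other coefficients are given by (3). We call the terms in brackets *tails*.

Let $w_i$ be the sum of the coefficients of $\Lambda_i$ in all these expansions. It has $O(h)$ terms, each bounded by $O(h/\sigma_i)$. We fix $B$ so that $|w_i|\le B/\sigma_i$.

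We process the scales $i=4s,\dots,L$ in this order, so $w_i$ is known when scale $i$ is reached. Divide each cell of depth $i$ into $B$ equal *subcells*. A subcell is *usable* if it contains at least two centers of installed switches of scale $i$ for this line. Let $X_i$ be the union of the subcells that are not usable. For $i<4s$ and for $i>L$ there are no switches, and $X_i$ is the whole line.

Let $W(t)=-\int_{-\infty}^tw_i(1-\mathbf 1_{X_i})$. Let $Y(t)=\sum_{g\le t}\varepsilon_g/2$, where $\varepsilon_g$ is the state of the switch with center $g$. We scan the centers from left to right, and choose each state so that $Y$ moves towards $W$.

A switch either decreases $|Y-W|$ by $1/2$ or leaves it at most $1/2$. The function $W$ has variation at most 1 in a usable subcell, and is constant in the other subcells. By induction, $|Y-W|\le3/2$ at the endpoints of subcells, and $|Y-W|\le5/2$ everywhere. Therefore $e_i=\Lambda_i'*(Y-W)$ satisfies the bounds stated above. It is supported within distance $2\sigma_i$ of the centers. The states of scale $i$ add to the profile exactly
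$$-\Lambda_i'*\big(w_i(1-\mathbf 1_{X_i})\big)+e_i'. \tag{6}$$
The output $Q$ is the multiset obtained after all states are set.

## 6 Analysis

We begin with the reserve. Let $\varphi(x)=x/(1+x)$, and let $\Phi_j$ be the integral of $\varphi(\rho_j)$ over the three lines. Then $0\le\Phi_j\le12$. Adding mass and merging cells can only increase this integral, so $\Phi_{j-1}\ge\Phi_j$.

**Lemma 5** *(a) Stage $j$ starts with at most $100\cdot2^j$ active variables, and Lemma 4 applies in every release.*

*(b) Every reserve point satisfies $\nu_j(p)\le2^{-h}\sigma_j$, and $\rho_j\le2^{O(s)}$ everywhere.*

*(c) We have $|\nu_j|=O(h)$ and $\sum_j\theta_j=O(1/\eta)$. There are $O(h/\eta)$ productive stages.*

**Proof.** We use induction on the stages. The bounds on $\nu_j$ rely on (a) only for stages that precede stage $j$.

We start with (c). On $[0,2]$ we have $\varphi'\ge1/9$. All reserve points in a cell with $\rho_j<1$ are thin, so (2) gives $\Phi_{j-1}-\Phi_j\ge\eta\theta_j/9$. Hence $\eta\sum_j\theta_j=O(1)$.

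Each selection raises a density that is less than 1 by at most 1. Hence adding $\alpha_j$ to $\nu_j$ increases the potential at depth $j$ by at least $|\alpha_j|/9$. In a productive stage, only $O(2^{j-h})$ selected variables remain free after part 2. Thus the masses of $\beta_j$ in the cells of depth $j-h$ are at most those of $\alpha_j$, and the total deficit is $O(2^{-h})$. Since $\nu_{j-h}\ge\nu_j+\beta_j$ and $\varphi'\le1$, we get
$$\Phi_{j-h}-\Phi_j\ge|\alpha_j|/9-O(2^{-h})\ge|\alpha_j|/10 .$$
The sum of $|\alpha_j|$ over the productive stages is therefore $O(h)$. This proves (c).

A point enters $\nu_j$ with mass $2^{-h}\sigma_j$. Afterwards its mass grows by a factor of at most $1+\eta\le2$ per depth, while $\sigma_j$ doubles. The density of $\alpha_i$ at depth $i$ is at most $K+1$. Hence so is the density of $\beta_i$ at every depth $j\le i-h$. This gives $\rho_j\le L(K+1)(1+\eta)^L=2^{O(s)}$, which proves (b).

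For (a), note that $|\nu_i+\alpha_i|=O(h)$, so stage $i$ has $O(h2^i/K)$ heavy cells. In a release at stage $j$, the set $U$ therefore has $O(h2^{j-4s})$ intervals, of total length $O(hs2^{-5s})$. There are at most $100\cdot2^{j+s}$ waiting points, so Lemma 4 applies. Its $6L$ applications return at most $2^j$ variables to the active set. Part 3 preserves $24\cdot2^j$ functions. The next stage thus starts with at most $(24+25+1)2^j=100\cdot2^{j-1}$ active variables. ■

On each line, let $D_j$ be the set of positions within distance $4\sigma_j$ of a cell of depth $j$ with $\rho_j\ge1/2$. Let $N_i=\{t:\rho_i(t)<1/4\}$. We will show that the errors of scale $j$ lie mostly in $D_j$, and that switches of scale $i$ are missing mostly in $N_i$. The next lemma shows that these sets rarely meet.

**Lemma 6** $\ \sum_{j=4s}^L\sum_{|i-j|\le2h}|D_j\cap N_i|=O(h^2)$.

**Proof.** For $x,y\ge0$,
$$\varphi(x)+\varphi'(x)(y-x)-\varphi(y)=\frac{(y-x)^2}{(1+x)^2(1+y)}\ge(\varphi(y)-\varphi(x))^2 .$$
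Let $a\le i$, and let $\bar\rho$ be the average of $\rho_i$ over the cells of depth $a$. Integrating the inequality with $x=\bar\rho$ and $y=\rho_i$ gives $\|\varphi(\bar\rho)-\varphi(\rho_i)\|_2^2\le\int\varphi(\bar\rho)-\Phi_i$. Since $0\le\varphi(\rho_a)-\varphi(\bar\rho)\le1$, we also have $\|\varphi(\rho_a)-\varphi(\bar\rho)\|_2^2\le\Phi_a-\int\varphi(\bar\rho)$. Therefore
$$\|\varphi(\rho_a)-\varphi(\rho_i)\|_2^2\le2(\Phi_a-\Phi_i). \tag{7}$$

Take $a=j-2h$. The positions within distance $5\sigma_j$ of an endpoint of a cell of depth $a$ have measure $O(4^{-h})$. Consider any other $t\in D_j\cap N_i$. It shares its cell of depth $a$ with a nearby cell on which $\varphi(\rho_j)\ge1/3$, whereas $\varphi(\rho_i(t))<1/5$. One of these two values differs from $\varphi(\rho_a(t))$ by at least $1/15$. Each cell of depth $j$ is near a set of positions of measure $9\sigma_j$. By (7), we get $|D_j\cap N_i|=O(4^{-h}+\Phi_{j-2h}-\Phi_{j+2h})$. Summing over $i$ and $j$ gives the claim. ■

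The *stray mass* of a stage error or a placement error $v$ of scale $j$ is the integral of $|v'|$ outside $D_j$. The stray mass of $e_j$ is the measure of its support outside $D_j$.

**Lemma 7** *The expected total stray mass is $O(h^3L/s)$, and the derivatives of the tails are negligible.*

**Proof.** The productive stages contribute $O(h)\cdot O(h/\eta)$. Consider a stage that is not productive, and a cell $I$ of depth $j$ with $\rho_j<1/2$. If $\alpha_j(I)\ge\sigma_j/2$, then $\int_I|v_j'|=O(\sigma_j)=O(\alpha_j(I))$. Otherwise, the density in $I$ stayed below 1 during the scan, so every active point in $I$ was selected. These points have total value $\alpha_j(I)/\sigma_j$ both before and after part 3. Thus again $\int_I|v_j'|=O(\alpha_j(I))$. Such a stage contributes $O(\eta)$.

The values of the candidates of scale $j$ have expected sum $3A|\nu_j|/\sigma_j$. For the thin candidates, the expected sum is $3A\theta_j/\sigma_j$. Both sums are preserved by the steps. Only thin candidates affect the placement error or $e_j$ outside $D_j$, and each unit of value contributes $O(\sigma_j)$. By Lemma 5, the expected total is $O(A\sum_j\theta_j)=O(h^3L/s)$.

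Let TV denote total variation. The same counts, together with Lemma 5(a) and $|w_j|\le B/\sigma_j$, show that every error $v$ of scale $j$ satisfies $\mathbb E\|v\|_1\le2^hL\sigma_j$ and $\mathbb E\,\mathrm{TV}(v')\le L/\sigma_j$. We have
$$\|(S_{j-2h}v)'\|_1\le2\|v\|_1/\sigma_{j-2h},\qquad\|(v-S_{j+2h}v)'\|_1\le\sigma_{j+2h}\mathrm{TV}(v').$$
Thus each of the $O(L)$ tails contributes $O(L2^{-h})$ in expectation. ■

We can now bound the part of the errors that the switches do not cancel.

**Lemma 8** *On each line, $\ \mathbb E\,\big\|\sum_i\Lambda_i'*(w_i\mathbf 1_{X_i})\big\|_1=O(h^3\sqrt{L/s})$.*

**Proof.** Let $4s\le i\le L$. Call a subcell *supplied* if $\rho_i\ge1/4$ in its own cell or in an adjacent cell. The initial values of the candidates with centers in a supplied subcell have a sum whose mean is at least $A/(16B)$. Its variance is at most $L^{-8}$ times its mean. By Chebyshev's inequality, the sum is at least $A/(32B)$ except with probability $O(L^{-8})$.

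By the atoms on the auxiliary lines, the steps change this sum by at most $Ch$, for an absolute constant $C$. We fix $A=32B(Ch+2)$. The subcell is then usable, unless it contains the center of a candidate that remained free. The expected number of such candidates is
$$O(1+4^{-h}L^8Ah2^i)=O(2^iL^{-8}). \tag{8}$$
Hence the supplied subcells in $X_i$ have expected total length $O(L^{-8})$.

If $t$ is in a subcell that is not supplied, then $[t-\sigma_i,t+\sigma_i]\subseteq N_i$. Let $v$ be an error of scale $j$. By (3), or by $|e_j|\le5\sigma_j$ for the first coefficient in (5), the integral of $\sigma_i|w_i^v|$ over these subcells is at most a constant times
$$h\,|D_j\cap N_i|+(\text{the stray mass of }v).$$
The same bound holds over the whole line for $i>L$, where $\rho_i=0$. There are $O(h^2)$ coefficients with $i<4s$, and each contributes $O(h)$. Every error has $O(h)$ coefficients, so Lemmas 6 and 7 give
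$$\mathbb E\sum_i\sigma_i\|w_i\mathbf 1_{X_i}\|_1=O(h^4L/s).$$

The Fourier transform of $\Lambda_i'$ at $\omega$ is bounded by $\sigma_i\min\{\sigma_i|\omega|,4/(\sigma_i|\omega|)\}$. The squares of these minima sum to $O(1)$ over $i$. By Plancherel's theorem and the Cauchy–Schwarz inequality,
$$\Big\|\sum_i\Lambda_i'*(w_i\mathbf 1_{X_i})\Big\|_2^2\le O(1)\sum_i\sigma_i^2\|w_i\mathbf 1_{X_i}\|_2^2\le O(B)\sum_i\sigma_i\|w_i\mathbf 1_{X_i}\|_1 .$$
The expectation is $O(h^6L/s)$. The function is supported in $[-2,2]$, and the claim follows. ■

It remains to bound the price of installing the switches. We use the dyadic John–Nirenberg inequality [12]. It states that if a function $f$ has mean oscillation $O(1)$ on every dyadic subinterval of a unit interval, then $\int\exp(c|f-\bar f|)=O(1)$ on that interval, where $\bar f$ is the mean of $f$ and $c>0$ is a constant.

**Lemma 9** *Let $\lambda=L^{-8}\sum_p\lambda_p$, where the sum is over all candidates. Then $\mathbb E\|\lambda\|=O(h^4s)$.*

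**Proof.** For a fixed scale $j$, the reserve points contribute independently. The variance of a profile, integrated over its line, is $O(L^{-16}\sigma_j)$ times the expected number of candidates. This is $O(AhL^{-8})$, so $\lambda-\mathbb E\lambda$ is negligible.

Fix a line, and identify $\nu_j$ with its projection on this line. Since $\tau$ is symmetric, the profile of $\mathbb E\lambda$ is
$$A\sum_{j=4s}^L\frac1{\sigma_j}\int\kappa\Big(\frac{t-x}{\sigma_j}\Big)\,d\nu_j(x),$$
where $\kappa$ is a fixed function of bounded variation, supported in $[-4,4]$, which is odd almost everywhere. We integrate this profile against an arbitrary function $\psi$ with $|\psi|\le1$. Put
$$\psi_j(x)=\frac1{\sigma_j}\int\kappa\Big(\frac{t-x}{\sigma_j}\Big)\psi(t)\,dt,\qquad\Psi_i=\sum_{4s\le j\le \min\{i,L\}}\psi_j .$$
The integral equals
$$A\sum_j\int\psi_j\,d\nu_j=A\sum_{i=4s}^L\int\Psi_i\,d(\nu_i-\nu_{i+1}). \tag{9}$$
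The measures $\nu_i-\nu_{i+1}$ are non-negative, and their total mass is $O(h)$.

Let $I$ be a cell of depth $i\ge0$. Each $\psi_j$ is $O(1/\sigma_j)$-Lipschitz, so $\Psi_i$ varies by $O(1)$ on $I$. On $I$, the function $\Psi_L-\Psi_i$ depends only on the values of $\psi$ within distance $4\sigma_i$ of $I$. We have $|\hat\kappa(\omega)|=O(\min\{|\omega|,1/|\omega|\})$, so $\sum_j|\hat\kappa(\sigma_j\omega)|=O(1)$. Plancherel's theorem gives $\int_I|\Psi_L-\Psi_i|^2=O(|I|)$.

It follows that $\Psi_L$ has mean oscillation $O(1)$ on $I$, and that its mean on $I$ is within $O(1)$ of every value of $\Psi_i$ on $I$. As $\Psi_0=0$, the John–Nirenberg inequality gives $\int_{-2}^2e^{c|\Psi_L|}=O(1)$.

For $y>0$, mark a cell of depth $i$ if $|\Psi_i|>y$ somewhere in it. By Jensen's inequality, the maximal marked cells have total length $O(e^{-cy})$. For such a cell $I$ of depth $a$, Lemma 5(b) gives
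$$\sum_{i\ge a}(\nu_i-\nu_{i+1})(I)=\nu_a(I)\le2^{O(s)}|I| .$$
Thus the mass in (9) on which $|\Psi_i|>y$ is at most $\min\{O(h),2^{O(s)}e^{-cy}\}$. Integrating over $y$ bounds (9) by $O(Ahs)=O(h^4s)$. ■

**Theorem 10** *The rounding problem, with rational data, can be solved in expected time polynomial in the input length and in $|\mu|$.*

**Proof.** The profiles of $Q_0-\mu$ consist of the derivatives of the stage errors, the errors of the releases, and the error of the final steps. By the choice of signs, the bounded parts of the release errors have a sum of squared $L_2$ norm $O(h^2L/s)$. Their other parts are negligible. By Lemma 5(a), $O(s)$ final steps suffice, and they cost $O(s)$.

Installing the switches adds the profiles of $\lambda$ and the derivatives of the placement errors. We must then subtract the candidates that remained free, which is negligible by (8). The states add the terms (6).

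Now substitute (4) and (5) for all stage, placement and setting errors. Up to the tails, their derivatives sum to $\sum_i\Lambda_i'*w_i$. Together with the first terms of (6), this leaves exactly the function of Lemma 8. By Lemmas 7, 8 and 9,
$$\mathbb E\|Q-\mu\|=O\big(h^4s+h^3\sqrt{L/s}\big)=O(h^4L^{1/3}).$$
We compute $\|Q-\mu\|$, and repeat the algorithm until it is at most twice this bound.

Each step finds a vertex of a polytope of polynomial size. The numbers $\tau$ may be drawn from a fine symmetric grid, which affects only the constants. The functions of the second pass are piecewise polynomials of degree $O(L)$. Each breakpoint is a multiple of $\sigma_{L+2h}/B$, possibly shifted by the position of an atom, so there are polynomially many breakpoints. Hence one run takes polynomial time. ■

We now obtain the main result.

**Theorem 11** *There is a randomized algorithm with expected polynomial running time that, given an instance of* GCVS*, finds $m\le n$ bins of total cost at most* LP*, and an assignment of all items to these bins with total overflow $O(\Gamma(m))$.*

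**Proof.** We use (1) with $n$ bins. Let $f_i(T)$ be the cost of a cheapest type of size at least $T$, except that $f_i(0)=0$ for $i>1$.

An optimal solution of the configuration LP may be assumed to cover each item exactly once, using non-empty sets. Its total weight is then between 1 and $n$. Represent each set by the tree of Lemma 1. Distribute the weights among the bins, giving one unit to bin 1 and at most one unit to every other bin. Complete each bin with weight on $T=0$. This is a solution of (1) of cost at most LP.

Solve (1), and apply Lemma 2 and Theorem 10. For $i=1$ and for every $i$ with $T_i>0$, buy a cheapest bin of size at least $T_i$. Move the contents of the other bins to bin 1. The cost is $\sum_if_i(T_i)\le\mathrm{LP}$, and the total overflow is at most $\sum_i|W_i-T_i|$. ■

**Corollary 12** *Consider items of sizes in $(0,1]$ and $m$ bins. Let bin $i$ have a polynomial time computable, $\lambda$-Lipschitz cost $f_i:[0,\infty)\to\mathbb R$. Assume that some assignment has all loads at most 1, and let $\mathrm{OPT}_1$ be the minimum cost of such an assignment. Then an assignment of cost at most $\mathrm{OPT}_1+O(\lambda\Gamma(m))$ can be found in expected polynomial time.*

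*For extensible bin packing, where the item sizes are at most 1 and each of $m$ bins costs $\max\{1,W\}$ at load $W$, an assignment within $O(\Gamma(m))$ of the unrestricted optimum can be found in expected polynomial time.*

**Proof.** By Lemma 1, the value of (1) is at most $\mathrm{OPT}_1+\lambda$. Lemma 2 and Theorem 10 give an assignment of cost at most $\sum_if_i(T_i)+\lambda\sum_i|W_i-T_i|$, which proves the first claim.

For the second claim, suppose first that the total size is at least $2m$. Assigning each item to a least loaded bin gives loads that differ by at most 1. All loads are then at least 1, which is optimal. Otherwise, by convexity, some optimal assignment has loads that differ by at most 1, and thus all of them are at most 3. We scale the sizes by $1/3$ and apply the first claim. ■

## 7 Concluding remarks

We showed that for arbitrary bin costs, the value of the configuration LP can be attained with a total overflow of $(\log m)^{1/3+o(1)}$. For identical bins, this is asymptotically smaller than the number of additional bins that may be needed when no overflow is allowed [19]. Our solutions do overflow, so they do not improve the known bounds for rigid bins.

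We have no lower bound on the total overflow that grows with $m$, and a constant may be achievable. The exponent $1/3$ comes from balancing the term $s$ of Lemma 9 against the term $\sqrt{L/s}$. The first of these arises because a switch moves all three coordinates, including one that may be concentrated on a very small set. Switches that leave such a coordinate undisturbed would be the natural way to reduce the exponent.
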